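\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}{Example}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ii}{\mathrm i}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bv}{\mathbf v}
\newcommand{\be}{\mathbf e}
\newcommand{\midbinom}{\binom{n}{\lfloor n/2\rfloor}}

\begin{document}
\title{The largest quantum codes that detect amplitude damping errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest classical codes that detect $t$ asymmetric errors are known exactly, and at large lengths they contain about a fraction $1/(t+1)$ of all words.
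We study the corresponding question for amplitude damping (AD).
Ouyang and Lai call a quantum code a $(t,c)$-AD code if its AD weight enumerators satisfy $B_i-A_i\le c\gamma^{t+1}$ for all $i\le t$ and all damping probabilities $\gamma$.
For every fixed $c>0$, we prove that the largest $(t,c)$-AD codes fill a fraction $(2+o(1))/t^2$ of the $n$-qubit space, where first $n\to\infty$ and then $t\to\infty$.
When $c$ may depend on the code, the condition says that undetected errors have probability $O(\gamma^{t+1})$.
In this case we show that, for all $n$ and $t$, the maximum dimension is within absolute constant factors of $2^n\max\{t^{-2},n^{-1/2}\}$.
We also obtain a quantum Sperner theorem: for large $n$ and $t\ge4n^{1/4}$, the largest constant-excitation subspaces are the only optimal codes.
Our upper bounds require no purity, additivity or symmetry assumption.
\end{abstract}

\section{Introduction}\label{sec:intro}

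When a corrupted message can be discarded, it suffices for a code to detect errors.
For the asymmetric channel, in which a $1$ may decay to a $0$ but a $0$ never changes, the optimal error-detecting codes are known.
By results of Katona \cite{Katona} and Borden \cite{Borden}, a largest code of length $n$ that detects $t$ decays consists of the words whose weight is congruent to $\lfloor n/2\rfloor$ modulo $t+1$ (see also \cite{KV}).
Its redundancy tends to $\log_2(t+1)$ bits as $n$ grows.
When $t\ge n$, this is Sperner's theorem that the middle layer of the Boolean lattice is a largest antichain.

For quantum codes, error detection is governed by the two weight enumerators of Shor and Laflamme \cite{SL}.
Ashikhmin, Barg, Knill and Litsyn showed that their difference gives the probability of an undetected error on the depolarizing channel \cite{ABKL}.
The quantum counterpart of the asymmetric channel is the \emph{amplitude damping} (AD) channel, for which many error-correcting codes have been constructed \cite{LNCY,Gottesman,SSSZ,DGJZ}.
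Ouyang and Lai introduced enumerators $A_i$ and $B_i$ adapted to this channel \cite{OL}.
They called a code a $(t,c)$-AD code if $B_i-A_i\le c\gamma^{t+1}$ for all $i\le t$ and every damping probability $\gamma$, and they examined three-qubit codes by linear programming.

How large can a $(t,c)$-AD code be?
This is the quantum version of Borden's problem, because a code is a $(t,c)$-AD code for some $c$ exactly when its undetected error probability is $O(\gamma^{t+1})$.
The linear program of \cite{OL} has more than $4^{2n}$ variables, and to our knowledge the question has not been considered for general lengths.
Constant-excitation subspaces, a standard tool against damping \cite{PVK,CLY}, give $(t,0)$-AD codes with about $\frac12\log_2n$ redundant qubits.
For fixed $t$, stabilizer codes need at least $\lfloor t/2\rfloor\log_2n-O(1)$ redundant qubits, as we show below.

In this paper we determine the optimal redundancy for fixed $t$ and large $n$, up to an error that vanishes as $t$ grows.
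Let $M(n,t,c)$ be the maximum dimension of an $n$-qubit $(t,c)$-AD code.
For every fixed $c>0$, Theorem~\ref{thm:main} states that
\begin{align}
\frac{2-o(1)}{t^2}\le\liminf_{n\to\infty}\frac{M(n,t,c)}{2^n}\le\limsup_{n\to\infty}\frac{M(n,t,c)}{2^n}\le\frac1{(t+1)(\lfloor t/2\rfloor+1)},
\label{eq:intro}
\end{align}
where $o(1)$ refers to $t\to\infty$.
The optimal redundancy is therefore $2\log_2t-1+o(1)$ qubits, which is twice the classical value to leading order.
When $c$ is unrestricted, Theorem~\ref{thm:sperner} gives the maximum dimension up to absolute constant factors for all $n$ and $t$.
It also shows that for large $n$ and $t\ge4n^{1/4}$, the maximum is exactly $\midbinom$, and is attained only by constant-excitation subspaces.
For unrestricted $c$, the exponent $1/4$ is best possible.

Our upper bounds do not use linear programming.
A dimension count from algebraic geometry yields a collective damping operator, tailored to the code, whose low powers compress to zero on the code.
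The representation theory of $\mathfrak{sl}_2$, familiar from algebraic proofs of Sperner's theorem \cite{Proctor}, shows that this operator is nearly invertible.
Together with the excitation number, it generates of order $t^2$ almost independent copies of the code.

Our constructions space out the excitation numbers and match their moments, an idea that comes from bosonic and permutation-invariant codes \cite{CLY,Ouyang,Michael}.
If the moments are matched using Tverberg's theorem, following Knill, Laflamme and Viola \cite{KLV}, one obtains the right order of magnitude but only half of the constant in \eqref{eq:intro}.
We recover the factor of two by starting from Gauss-type quadrature rules and letting the supports of the codewords overlap.

The remaining sections are arranged as follows.
Sec.~\ref{sec:prelims} fixes notation and relates the enumerators to error detection.
Sec.~\ref{sec:collective} introduces the collective damping operator.
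We prove upper bounds for unrestricted $c$ in Sec.~\ref{sec:upper-any}, and for fixed $c$ in Sec.~\ref{sec:upper-fixed}.
Sec.~\ref{sec:constructions} contains the constructions.
In Sec.~\ref{sec:applications} we deduce the main theorems and make the comparison with stabilizer codes, and Sec.~\ref{sec:discussions} lists what remains open.

\section{Preliminaries}\label{sec:prelims}

\subsection{Amplitude damping errors}

Let $\sigma_j$ denote $\ket0\bra1$ acting on the $j$th of $n$ qubits, and let $\sigma_S=\prod_{j\in S}\sigma_j$ for $S\subseteq[n]=\{1,\dots,n\}$.
The excitation number is $N=\sum_j\sigma_j^\dagger\sigma_j$.
Its eigenspace $V_w$, spanned by the binary strings of weight $w$, is called a \emph{layer}, and $\Pi_w$ is the projector onto $V_w$.
For every function $f$,
\begin{align}
\sigma_Sf(N)=f(N+|S|)\sigma_S.\label{eq:commute}
\end{align}
The $n$-qubit AD channel with damping probability $\gamma\in[0,1]$ has the Kraus operators
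\begin{align}
K_S=\gamma^{|S|/2}(1-\gamma)^{N/2}\sigma_S,\qquad S\subseteq[n].
\end{align}

We write $\Xi=(2N-n)/\sqrt n$, and call the eigenvalue of $\Xi$ on a string the \emph{position} of that string.
Let $g$ be the standard Gaussian density, and let $\Phi(J)=\int_Jg$.
By the de Moivre--Laplace theorem, for a fixed $t\ge0$ and a fixed bounded interval $J$, the number of strings with position in $J$ and weight divisible by $t+1$ is
\begin{align}
(\Phi(J)+o(1))\frac{2^n}{t+1}\qquad(n\to\infty).\label{eq:clt}
\end{align}
Each moment $2^{-n}\tr(\Xi^{2k})$ is bounded in $n$.

\subsection{Quantum codes and weight enumerators}

A code is a nonzero subspace $\cQ\subseteq\mathbb C^{2^n}$. We denote its projector by $P$ and its dimension by $M$.
Its \emph{redundancy} is $n-\log_2M$.
The AD weight enumerators of \cite{OL} are
\begin{align}
A_i=\frac1{M^2}\sum_{|S|=i}|\tr(K_SP)|^2,\qquad
B_i=\frac1M\sum_{|S|=i}\tr(K_SPK_S^\dagger P).
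\end{align}

\begin{definition}[{\cite[Definition 6]{OL}}]\label{def:AD}
Let $t\ge1$ be an integer and let $0\le c<\infty$. A code is a \emph{$(t,c)$-AD code} if $B_i-A_i\le c\gamma^{t+1}$ for $i=0,\dots,t$ and all $\gamma\in[0,1]$.
\end{definition}

We call a code a \emph{$(t,\infty)$-AD code} if it is a $(t,c)$-AD code for some finite $c$.
For $0\le c\le\infty$, let $M(n,t,c)$ be the maximum dimension of an $n$-qubit $(t,c)$-AD code, and let
\begin{align}
\underline\rho(t,c)=\liminf_{n\to\infty}\frac{M(n,t,c)}{2^n},\qquad
\overline\rho(t,c)=\limsup_{n\to\infty}\frac{M(n,t,c)}{2^n}.
\end{align}

\subsection{Error detection}

For an operator $E$, put
\begin{align}
\lambda(E)=\frac{\tr(EP)}M,\qquad\Delta(E)=\frac{\|PEP-\lambda(E)P\|_F}{\sqrt M},
\end{align}
where $\|\cdot\|_F$ is the Frobenius norm.
The code \emph{detects} $E$ if $\Delta(E)=0$.
The function $\Delta$ is a seminorm, and $\Delta(E)^2=\|PEP\|_F^2/M-|\lambda(E)|^2$.
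Hence $\Delta(E)$ is at most the operator norm of $PEP$, and as in \cite[Lemma 1]{OL},
\begin{align}
B_i-A_i=\sum_{|S|=i}\Delta(K_S)^2.\label{eq:BA}
\end{align}

Suppose that the code is maximally entangled with a reference system and is sent through the channel.
The output passes the test $P$ with probability $\sum_iB_i$, and is found in the original state with probability $\sum_iA_i$.
Following \cite[Sec.~4]{ABKL}, we therefore call $P_{\rm ue}(\gamma)=\sum_i(B_i-A_i)$ the \emph{undetected error probability}.

\begin{lemma}\label{lem:detect}
The following are equivalent.
\begin{enumerate}
\item $\cQ$ is a $(t,\infty)$-AD code.
\item $P_{\rm ue}(\gamma)=O(\gamma^{t+1})$ as $\gamma\to0$.
\item $\cQ$ detects $N^k\sigma_S$ whenever $|S|+2k\le t$.
\end{enumerate}
\end{lemma}
\begin{proof}
The terms of \eqref{eq:BA} are non-negative and bounded on $[0,1]$, and those with $|S|>t$ are $O(\gamma^{t+1})$.
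So each of the first two statements says that $\Delta(K_S)^2=O(\gamma^{t+1})$ for every $S$.
Now $(1-\gamma)^{N/2}=\sum_k\binom{N/2}k(-\gamma)^k$, and $\binom{N/2}k$ has degree exactly $k$ in $N$.
If $k$ is the least integer for which $N^k\sigma_S$ is not detected, then $\Delta(K_S)^2$ has exact order $\gamma^{|S|+2k}$.
If there is no such $k$, then $\Delta(K_S)=0$.
The lemma follows.
\end{proof}

Thus one factor of $N$ counts as two damping events, in agreement with the accounting in \cite[Sec.~8.7]{Gottesman}.

\begin{example}\label{ex:layer}
On a layer $V_w$, the operator $K_\emptyset$ is a scalar, and every other $K_S$ maps $V_w$ into $V_w^\perp$.
Hence every nonzero subspace of a layer is a $(t,0)$-AD code for all $t$, and $M(n,t,c)\ge\midbinom$.
In particular, $\ket{100}$ and $\ket{010}$ span a $(1,0)$-AD code.
The numerically obtained statement in \cite[Theorem 7]{OL}, which excludes two-dimensional $(1,9.8\times10^4)$-AD codes on three qubits, therefore does not hold under Definition~\ref{def:AD}.
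This example has no bearing on whether three qubits can \emph{correct} an AD error.
\end{example}

\begin{example}
The strings of even weight span a $(1,\infty)$-AD code of dimension $2^{n-1}$.
For $n\ge3$ it has $B_0-A_0=n\gamma^2/16+O(\gamma^3)$, so it requires $c\ge n/16$.
Similarly, let $\bar{\mathbf x}$ denote the complement of a string $\mathbf x$.
The vectors $\ket{\mathbf x}+\ket{\bar{\mathbf x}}$, where the weight of $\mathbf x$ is congruent to $-n$ modulo $3$, span a $(2,\infty)$-AD code of dimension about $2^n/6$.
This code is known as a nonadditive code of distance two \cite{SSW,Omland}.
\end{example}

\section{Collective damping operators}\label{sec:collective}

For $z\in\mathbb C^\ell$ with $\ell\le n$, consider the operator $T=\sum_{j=1}^\ell z_j\sigma_j$.
The $\sigma_j$ commute and square to zero, so
\begin{align}
T^a=a!\sum_{S\subseteq[\ell],\ |S|=a}z^S\sigma_S,\qquad z^S=\prod_{j\in S}z_j.\label{eq:Ta}
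\end{align}
A code that detects the $\sigma_S$ also detects $T^a$, but the scalar $\lambda(T^a)$ need not vanish.
However, this scalar is a homogeneous polynomial in $z$.
The next lemma lets us make many such polynomials vanish while keeping $T$ nearly invertible.

\begin{lemma}\label{lem:collective}
Let $f_1,\dots,f_p$ be polynomials in $\ell>p$ complex variables that vanish at the origin.
They have a common zero $z$ such that for every $n\ge\ell$, the operator $T=\sum_{j=1}^\ell z_j\sigma_j$ on $n$ qubits satisfies
\begin{align}
\dim\ker T\le\frac{2^n}{\sqrt{\ell-p}}.
\end{align}
\end{lemma}
\begin{proof}
The common zero set is nonempty, so its dimension is at least $\ell-p$ by the affine dimension theorem \cite[Proposition I.7.1]{Hartshorne}.
It is therefore not contained in the finite union of the coordinate subspaces of dimension $\ell-p-1$.
Choose a common zero $z$ with $\ell'\ge\ell-p$ nonzero coordinates.

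Conjugating $\ket0\bra1$ by $\operatorname{diag}(z_j,1)$ multiplies it by $z_j$.
Hence $T$ is similar to the sum of $\ell'$ distinct operators $\sigma_j$, which is the $\mathfrak{sl}_2$ lowering operator on those $\ell'$ qubits.
Each irreducible summand of $(\mathbb C^2)^{\otimes\ell'}$ contributes one dimension to its kernel, and one dimension to the layer of weight $\lfloor\ell'/2\rfloor$.
Thus $\dim\ker T=2^{n-\ell'}\binom{\ell'}{\lfloor\ell'/2\rfloor}\le2^n/\sqrt{\ell'}$.
\end{proof}

\section{Upper bounds for unrestricted $c$}\label{sec:upper-any}

We first treat the codes that behave like a single layer.
We say that $\cQ$ \emph{occupies} $V_w$ if $\Pi_wP\ne0$.

\begin{lemma}\label{lem:layers}
Let $n\ge2$, and suppose that $\cQ$ detects $\sigma_1$ and every $\Pi_w$.
Then $M\le\midbinom$, with equality only if $\cQ=V_{\lfloor n/2\rfloor}$ or $\cQ=V_{\lceil n/2\rceil}$.
\end{lemma}
\begin{proof}
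If $\cQ$ occupies $V_w$, then $P\Pi_wP$ is a positive multiple of $P$.
So $\Pi_w$ is injective on $\cQ$, and $M\le\binom nw$.
In the case of equality, only middle layers are occupied, and $\Pi_w$ maps $\cQ$ bijectively onto each occupied layer.
If one layer is occupied, then $\cQ$ is that layer.
Otherwise $n$ is odd, and the occupied layers are $V_{w-1}$ and $V_w$ with $w=(n+1)/2$.
Then $P\sigma_1P=P\Pi_{w-1}\sigma_1\Pi_wP$ has the same rank as $\sigma_1$ on $V_w$, namely $\binom{n-1}{w-1}$.
This lies strictly between $0$ and $M$, which contradicts the detection of $\sigma_1$.
\end{proof}

\begin{theorem}\label{thm:finite}
Let $p=\lfloor(t+1)^2/4\rfloor<n$, and let $\cQ$ be an $n$-qubit $(t,\infty)$-AD code.
Then either $\cQ$ satisfies the hypotheses of Lemma~\ref{lem:layers}, or
\begin{align}
M\le\frac{8\cdot2^n}{(t+1)(t+3)}\left(1+\frac t{\sqrt{n-p}}\right).\label{eq:finite}
\end{align}
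\end{theorem}
\begin{proof}
Suppose that $\cQ$ occupies at most $t/4$ layers.
By interpolation, each $\Pi_wP$ equals $f(N)P$ for a polynomial $f$ of degree less than $t/4$.
By Lemma~\ref{lem:detect}, the code detects $\sigma_1$ and every $\Pi_w$.

Now suppose that $\cQ$ occupies more than $t/4$ layers.
For $k\le t/4$, let
\begin{align}
W_k=\cQ+N\cQ+\dots+N^k\cQ.
\end{align}
The code detects $N^{i+j}$ for $i,j\le k$.
So the map $(v_0,\dots,v_k)\mapsto\sum_jN^jv_j$ on $\cQ^{\oplus(k+1)}$ has Gram matrix $H\otimes I_M$, where $H_{ij}=\lambda(N^{i+j})$.
No nonzero polynomial of degree at most $k$ vanishes at all occupied weights, so $H$ is positive definite.
Hence $\dim W_k=(k+1)M$.

There are exactly $p$ pairs $(a,k)$ with $a\ge1$, $k\ge0$ and $a+2k\le t$.
Apply Lemma~\ref{lem:collective} with $\ell=n$ to the corresponding polynomials $z\mapsto\lambda(N^kT^a)$.
By Lemma~\ref{lem:detect} and \eqref{eq:Ta}, the resulting $T$ satisfies $PN^kT^aP=0$ for all these pairs.
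By \eqref{eq:commute}, it follows that
\begin{align}
W_k\perp T^aW_{k'}\qquad\text{whenever }a\ge1\text{ and }a+2k+2k'\le t.\label{eq:orth}
\end{align}

For $a=0,\dots,t$, put
\begin{align}
k_a=\left\lfloor\frac{\min\{a,t-a\}}2\right\rfloor,\qquad U_a=\sum_{b=a}^tT^{b-a}W_{k_b}.
\end{align}
For $a<b$ we have $(b-a)+2k_a+2k_b\le(b-a)+a+(t-b)=t$.
So for $a<t$, the sum $U_a=W_{k_a}+TU_{a+1}$ is orthogonal by \eqref{eq:orth}, and
\begin{align}
\dim U_a\ge(k_a+1)M+\dim U_{a+1}-\dim\ker T.
\end{align}
Adding these inequalities and using $\dim U_t=M$ gives
\begin{align}
2^n\ge\dim U_0\ge M\sum_{a=0}^t(k_a+1)-\frac{t\,2^n}{\sqrt{n-p}}.
\end{align}
Finally,
$\sum_a(k_a+1)\ge\frac12\sum_a(\min\{a,t-a\}+1)=\frac12\lfloor(t+2)^2/4\rfloor\ge(t+1)(t+3)/8$.
\end{proof}

\section{Upper bounds for fixed $c$}\label{sec:upper-fixed}

Theorem~\ref{thm:finite} uses only the limit $\gamma\to0$.
When $c$ is fixed, values of $\gamma$ of order $1/n$ carry more information.
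They give approximate detection in the whole range $|S|\le t$, $k\le t$, which is larger than the range $|S|+2k\le t$ of Lemma~\ref{lem:detect}.
To state this, we replace $N$ by the Hermitian operator
\begin{align}
Y=\sqrt n\left(I-e^{-\Xi/\sqrt n}\right).
\end{align}
Since $|\Xi|\le\sqrt n$, we have $|Y|\le2|\Xi|$ and $|Y-\Xi|\le\Xi^2/\sqrt n$.
So each moment $2^{-n}\tr(Y^{2k})$ is bounded in $n$, and the eigenvalue distribution of $Y$ converges weakly to the standard Gaussian.
For $|S|=a$, \eqref{eq:commute} gives
\begin{align}
\sigma_SY=\left(e^{-2a/n}Y+\sqrt n(1-e^{-2a/n})\right)\sigma_S,\label{eq:commuteY}
\end{align}
and both coefficients on the right are bounded in $n$.

\begin{lemma}\label{lem:local}
Fix $t$, $\ell$ and a finite $c$.
Every $(t,c)$-AD code of length $n\ge\ell$ has a set $L$ of $\ell$ qubits such that
\begin{align}
\Delta(Y^k\sigma_S)=O(n^{-1/2})\qquad\text{for all }k\le t\text{ and all }S\subseteq L\text{ with }|S|\le t.
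\end{align}
The implied constant depends only on $t$, $\ell$ and $c$.
\end{lemma}
\begin{proof}
For $j=1,\dots,t$, take $\gamma_j=1-e^{-4j/n}\le4j/n$, so that $(1-\gamma_j)^{N/2}=e^{-j}(I-Y/\sqrt n)^j$.
For $a\le t$, Definition~\ref{def:AD} and \eqref{eq:BA} give
\begin{align}
\sum_{|S|=a}\Delta\big((I-Y/\sqrt n)^j\sigma_S\big)^2\le e^{2j}c\,\gamma_j^{t+1-a}=O(n^{a-t-1}).
\end{align}
For $j=0$, the left side vanishes by Lemma~\ref{lem:detect}.
Since $Y^k=n^{k/2}\sum_{j=0}^k(-1)^j\binom kj(I-Y/\sqrt n)^j$ and $\Delta$ is a seminorm, we get
\begin{align}
\sum_{|S|=a}\Delta(Y^k\sigma_S)^2=O(n^{k+a-t-1})=O(n^{a-1}),\qquad k\le t.
\end{align}
A uniformly random $\ell$-subset $L$ of $[n]$ contains a given $a$-subset with probability at most $(\ell/n)^a$.
So the expectation of $\sum_{k\le t}\sum_{S\subseteq L,\,|S|\le t}\Delta(Y^k\sigma_S)^2$ is $O(1/n)$, and some $L$ has the required property.
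\end{proof}

\begin{theorem}\label{thm:fixed}
For every $t\ge1$ and every finite $c$,
\begin{align}
\overline\rho(t,c)\le\frac1{(t+1)(\lfloor t/2\rfloor+1)}.
\end{align}
\end{theorem}
\begin{proof}
Put $s=\lfloor t/2\rfloor$ and $D=(t+1)(s+1)$.
Consider a sequence of $(t,c)$-AD codes with $n\to\infty$ and $M/2^n\to\rho>0$. We must show that $D\rho\le1$.
Fix $\ell>t(t+1)$, and relabel the qubits of each code so that the set in Lemma~\ref{lem:local} is $[\ell]$.

We begin by choosing $T$.
We have $|\lambda(Y^k\sigma_S)|\le\|Y^k\|_F/\sqrt M=O(1)$.
After passing to a subsequence, $\lambda(Y^k\sigma_S)$ converges to a limit $\lambda_{k,S}$ for all $k\le t$ and $S\subseteq[\ell]$.
Apply Lemma~\ref{lem:collective} to the $t(t+1)$ polynomials $\sum_{|S|=a}\lambda_{k,S}z^S$ with $1\le a\le t$ and $0\le k\le t$.
This gives coefficients $z$, independent of $n$, such that
\begin{align}
\kappa:=\dim\ker T\le\frac{2^n}{\sqrt{\ell-t(t+1)}}.
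\end{align}
By Lemma~\ref{lem:local} and \eqref{eq:Ta}, we have $\|PY^kT^aP\|_F=o(\sqrt M)$ for these $a$ and $k$.
Put $H_{kk'}=\lambda_{k+k',\emptyset}$ for $0\le k,k'\le s$.
Since $2s\le t$, it follows from \eqref{eq:commuteY} and Lemma~\ref{lem:local} that
\begin{align}
\|PY^kT^aY^{k'}P\|_F=o(\sqrt M),\qquad\|PY^{k+k'}P-H_{kk'}P\|_F=o(\sqrt M)\label{eq:blocks}
\end{align}
for $0\le k,k'\le s$ and $1\le a\le t$.

Next we check that the real symmetric matrix $H$ is positive definite.
Let $f$ be a nonzero real polynomial of degree at most $s$.
Choose $\delta>0$ so that the set $\{|f|\le\delta\}$ has Gaussian measure less than $\rho/2$.
For large $n$, the spectral projector $\Pi$ of $Y$ for this set has rank at most $M/2$.
Then $\tr(Pf(Y)^2)\ge\delta^2\tr(P(I-\Pi))\ge\delta^2M/2$, so $\lim\lambda(f(Y)^2)>0$.
Let $h>0$ be the least eigenvalue of $H$.

We now estimate the rank of a block matrix in two ways.
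On the first $\ell$ qubits, add to $T$ a partial isometry from its kernel onto the orthogonal complement of its range.
This gives a fixed invertible operator $\tilde T$ on these qubits, and on $n$ qubits we have $\rank(\tilde T-T)=\kappa$.
For $0<\epsilon<1$, define an operator $G$ on $\cQ^{\oplus D}$ by the blocks
\begin{align}
G_{(a,k),(b,k')}=PY^k(\tilde T/\epsilon)^{b-a}Y^{k'}P,\qquad0\le a,b\le t,\quad0\le k,k'\le s.
\end{align}
It is the product of the column with entries $PY^k(\tilde T/\epsilon)^{-a}$ and the row with entries $(\tilde T/\epsilon)^bY^{k'}P$.
Hence $\rank G\le2^n$.
Let $G'$ be obtained by replacing $\tilde T$ with $T$ in the blocks with $b>a$.
Since $\rank(\tilde T^j-T^j)\le j\kappa$, we have
\begin{align}
\rank G'\le2^n+tD^2\kappa.\label{eq:rank-upper}
\end{align}

Write $G'=I_{t+1}\otimes H\otimes I_M+E$.
For fixed $\epsilon$, the blocks of $E$ with $b\ge a$ have Frobenius norm $o(\sqrt M)$ by \eqref{eq:blocks}.
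By H\"older's inequality, a block with $b<a$ has Frobenius norm at most
\begin{align}
\epsilon\,\|\tilde T^{b-a}\|\,\tr(Y^{4k})^{1/4}\tr(Y^{4k'})^{1/4}=O(\epsilon\sqrt M).
\end{align}
So $\|E\|_F^2\le(C\epsilon^2+o(1))M$, where $C$ is independent of $\epsilon$ and $n$.
Every unit vector $v\in\ker G'$ has $\|Ev\|\ge h$, and hence $\dim\ker G'\le\|E\|_F^2/h^2$.
Together with \eqref{eq:rank-upper}, this gives
\begin{align}
DM\le2^n+tD^2\kappa+(C\epsilon^2+o(1))M/h^2.
\end{align}
Divide by $2^n$, let $n\to\infty$, and then let $\epsilon\to0$.
We obtain $D\rho\le1+tD^2/\sqrt{\ell-t(t+1)}$.
Since $\ell$ can be arbitrarily large, $D\rho\le1$.
\end{proof}

\section{Code constructions}\label{sec:constructions}

\subsection{Balanced codes}

We call a code \emph{$r$-balanced} if it detects $N^k$ for $k=0,\dots,r$.

\begin{lemma}\label{lem:balanced}
Suppose that the weights of the layers occupied by $\cQ$ are all congruent modulo $t+1$.
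\begin{enumerate}
\item If $\cQ$ is $\lfloor t/2\rfloor$-balanced, then it is a $(t,\infty)$-AD code.
\item If $\cQ$ is $(t+1)$-balanced and is supported on strings with positions in $[-R,R]$, and $n\ge\max\{4R^2,8(t+1)\}$, then it is a $(t,C/n)$-AD code, where $C$ depends only on $t$ and $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $1\le|S|\le t$, we have $Pf(N)\sigma_SP=0$ for every $f$.
This gives the first claim by Lemma~\ref{lem:detect}, and shows that $B_i=A_i=0$ for $1\le i\le t$.

For the second claim, write $1-\gamma=e^{-2u}$ with $u>0$, so that $K_\emptyset=e^{-uN}$.
The code detects the Taylor polynomial of degree $t+1$ of $e^{-uN}$ about $N=n/2$.
The occupied weights lie within $R\sqrt n/2\le n/4$ of $n/2$, so on them the remainder is at most $(uR\sqrt n)^{t+2}e^{-un/4}$ in absolute value.
This is an upper bound on $\Delta(K_\emptyset)$.
Since $\gamma\ge ue^{-2u}$ and $2(t+1)\le n/4$,
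\begin{align}
\frac{B_0-A_0}{\gamma^{t+1}}\le\frac{R^{2t+4}}n(un)^{t+3}e^{-un/4}\le\frac Cn.
\end{align}
The values $\gamma=0$ and $\gamma=1$ follow by continuity.
\end{proof}

Tverberg's theorem \cite{Tverberg} states that any list of at least $(M-1)(r+1)+1$ points of $\mathbb R^r$ can be split into $M$ parts whose convex hulls have a common point.
The argument of \cite[Theorem 4]{KLV} then gives a first family of codes.

\begin{proposition}\label{prop:tverberg}
For all $n,t\ge1$ and $c>0$,
\begin{align}
M(n,t,\infty)\ge\frac{2^n}{(t+1)(\lfloor t/2\rfloor+1)},\qquad\underline\rho(t,c)\ge\frac1{(t+1)(t+2)}.
\end{align}
\end{proposition}
\begin{proof}
Given a set of $D$ strings, assign the point $(w,w^2,\dots,w^r)$ to each string of weight $w$.
Split the strings into $\lceil D/(r+1)\rceil$ parts by Tverberg's theorem.
Each part supports a probability distribution whose mean is the common point, and we use the square roots of these probabilities as the amplitudes of a codeword.
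The codewords have disjoint supports and equal expectations of $N,\dots,N^r$, so they span an $r$-balanced code.

For the first bound, take $r=\lfloor t/2\rfloor$ and the largest weight class modulo $t+1$, which has at least $2^n/(t+1)$ strings.
For the second, take $r=t+1$ and the strings with position in $[-R,R]$ and weight divisible by $t+1$.
Apply Lemma~\ref{lem:balanced} in both cases, and in the second case use \eqref{eq:clt} and let $R\to\infty$.
\end{proof}

These codes spend $r+1$ strings on each codeword.
In the rest of this section, we reduce this to about $r/2$.

\subsection{Quadrature rules with nearly Gaussian nodes}

A Gauss-type quadrature rule reproduces about $2m$ moments with only $m$ nodes.
To use almost all the available strings, we need a family of such rules that share their moments, and whose nodes are distributed like the positions of the strings.
The quadrature formula below is classical \cite[Theorem 22]{deBranges}, and we include its short proof.

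\begin{lemma}\label{lem:quadrature}
For every $\epsilon>0$, there are $R$ and $m_0\ge2$ such that the following holds for every $m\ge m_0$.
There are real numbers $\mu_0,\dots,\mu_{2m-2}$, continuous strictly increasing functions $x_1,\dots,x_m:[0,1]\to[-R,R]$ with disjoint images, and continuous positive functions $\omega_1,\dots,\omega_m$ on $[0,1]$ such that
\begin{align}
\sum_{j=1}^m\omega_j(\tau)x_j(\tau)^k=\mu_k,\qquad0\le k\le2m-2,\quad\tau\in[0,1].\label{eq:quadrature}
\end{align}
Moreover, if $(j,\tau)$ is uniform on $[m]\times[0,1]$, then $x_j(\tau)$ has a density that is at most $(1+\epsilon)g$.
\end{lemma}
\begin{proof}
Let $0<\beta<1/2$.
Choose $R_0$ with $\Phi([-R_0,R_0])\ge1-\beta$, choose $\Lambda>0$ with $1/(\pi\Lambda)\le\beta g(R_0+1)$, and put $R=R_0+1+\Lambda/(\beta\pi)$.
Let $a_j$ be the $(j-\frac12)/m$ quantile of the Gaussian conditioned on $[-R_0,R_0]$, and let $h=\Lambda/m$.
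For real $x$,
\begin{align}
E(x):=\prod_{j=1}^m(a_j+\ii h-x)=|E(x)|e^{\ii\varphi(x)},\qquad
\varphi(x)=\sum_{j=1}^m\left(\frac\pi2+\arctan\frac{x-a_j}h\right).
\end{align}
The function $\varphi$ increases from $0$ to $m\pi$.
Put $\theta=\pi(\beta+(1-2\beta)\tau)$ and $x_j(\tau)=\varphi^{-1}(\theta+(j-1)\pi)$.
These functions are continuous and strictly increasing, and have disjoint images.
For $x<-R_0$ we have $\varphi(x)\le\Lambda/(|x|-R_0)$, and for $x>R_0$ the same bound holds for $m\pi-\varphi(x)$.
Hence $|x_j(\tau)|\le R$.

The $x_j(\tau)$ are the zeros of the real polynomial $F(x)=\operatorname{Im}(e^{-\ii\theta}E(x))$, which has degree $m$.
Let $d\mu=|E(x)|^{-2}dx$ and $\mu_k=\int x^kd\mu$ for $k\le2m-2$.
For a real polynomial $f$ of degree at most $m-2$,
\begin{align}
\int fF\,d\mu=\operatorname{Im}\left(e^{-\ii\theta}\int\frac{f(x)\,dx}{\prod_j(a_j-\ii h-x)}\right)=0,
\end{align}
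because the last integrand is $O(|x|^{-2})$ and has no pole in the upper half-plane.
Let $L_1,\dots,L_m$ be the Lagrange polynomials for the nodes $x_j(\tau)$, and let $\omega_j(\tau)=\int L_jd\mu$, which is continuous in $\tau$.
Dividing $x^k$ by $F$ with remainder gives \eqref{eq:quadrature}.
Applying this rule to $L_j^2$ gives $\omega_j(\tau)=\int L_j^2d\mu>0$.

The density of $x_j(\tau)$ vanishes outside $[-R,R]$ and is at most $\psi/(1-2\beta)$, where
\begin{align}
\psi(x)=\frac{\varphi'(x)}{m\pi}=\frac1m\sum_{j=1}^m\chi_h(x-a_j),\qquad\chi_h(x)=\frac h{\pi(x^2+h^2)}.
\end{align}
The empirical distribution function of the $a_j$ is within $1/(2m)$ of the distribution function of the conditioned Gaussian, and $\chi_h$ has total variation $2/(\pi h)$.
Integration by parts gives
\begin{align}
\psi(x)\le\frac{(\chi_h*g)(x)}{1-\beta}+\frac1{\pi\Lambda}.
\end{align}
As $m\to\infty$, we have $h\to0$ and $\chi_h*g\to g$ uniformly.
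So for large $m$, we have $\psi\le(\frac{1+\beta}{1-\beta}+\beta)g$ on $|x|\le R_0+1$.
On $R_0+1\le|x|\le R$, we have $\psi(x)\le h/\pi\le g(R)\le g(x)$ for large $m$.
Taking $\beta$ small enough completes the proof.
\end{proof}

\subsection{Moving the nodes}

The nodes in Lemma~\ref{lem:quadrature} need not be positions of strings, and rounding them destroys \eqref{eq:quadrature}.
We repair the moments of $b$ codewords at once, using a number of extra points that does not depend on $b$.

\begin{definition}
A list of real numbers $(\xi_i)$ \emph{carries} $\mu=(\mu_0,\dots,\mu_r)$ in dimension $b$ if there are vectors $\bv_i\in\mathbb R^b$ such that
\begin{align}
\sum_i\xi_i^k\,\bv_i\bv_i^T=\mu_kI_b,\qquad k=0,\dots,r.\label{eq:carry}
\end{align}
\end{definition}

Suppose that $\mu_0>0$ and that the $\xi_i$ are the positions of distinct strings $\mathbf x_i$.
Then the $b$ vectors $\mu_0^{-1/2}\sum_i(\bv_i)_\alpha\ket{\mathbf x_i}$ are orthonormal, and $\Xi^k$ compresses to the scalar $\mu_k/\mu_0$ on their span.
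Since $\Xi$ is diagonal, a direct sum of such codes on disjoint sets of strings, all with the same $\mu$, is $r$-balanced.

Let $r=2m-2$, and fix $b$ and $\mu,\nu\in\mathbb R^{r+1}$.
A \emph{configuration} consists of $mb$ distinct real numbers $x_{\alpha j}$ with $\alpha\in[b]$ and $j\in[m]$, distinct real numbers $y_0,\dots,y_r$, and positive weights $\omega_{\alpha j}$ and $u_l$, such that
\begin{align}
\sum_{j=1}^m\omega_{\alpha j}x_{\alpha j}^k=\mu_k,\qquad\sum_{l=0}^ru_ly_l^k=\nu_k\qquad(\alpha\in[b],\ 0\le k\le r).
\end{align}
The list of a configuration consists of its $mb+r+1$ points $x_{\alpha j}$ and $y_l$.

\begin{lemma}\label{lem:stable}
For every compact set of configurations, there are $\eta,\delta>0$ with the following property.
If each point in the list of one of these configurations is moved by at most $\delta$, then the new list carries $\mu+\eta\nu$ in dimension $b$.
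\end{lemma}
\begin{proof}
Call a solution of a smooth system of equations \emph{regular} if the derivative with respect to the unknowns is surjective there.
By the implicit function theorem, the set of parameters for which a regular solution exists is open.

Let $\be_1,\dots,\be_b$ be the standard basis of $\mathbb R^b$.
Attach the vector $\sqrt{\omega_{\alpha j}}(\be_\alpha+\eta\bp_{\alpha j})$ to $x_{\alpha j}$ and the vector $\sqrt\eta\,\bq_l$ to $y_l$, where the unknowns are $\bp_{\alpha j}\in\be_\alpha^\perp$ and $\bq_l\in\mathbb R^b$.
The left side of \eqref{eq:carry} then equals $(\mu_k+\eta\nu_k)I_b+\eta F_k$, where
\begin{align}
F_k=\sum_{\alpha,j}\omega_{\alpha j}x_{\alpha j}^k\left(\be_\alpha\bp_{\alpha j}^T+\bp_{\alpha j}\be_\alpha^T+\eta\,\bp_{\alpha j}\bp_{\alpha j}^T\right)+\sum_ly_l^k\,\bq_l\bq_l^T-\nu_kI_b.
\end{align}
We regard $F=(F_0,\dots,F_r)$ as a map into tuples of real symmetric matrices.

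Consider $\eta=0$.
The first sum is then linear in $\bp$ and has zero diagonal.
Its $(\alpha,\beta)$ entry for $\alpha\ne\beta$ is
\begin{align}
\sum_j\omega_{\alpha j}x_{\alpha j}^k(\bp_{\alpha j})_\beta+\sum_j\omega_{\beta j}x_{\beta j}^k(\bp_{\beta j})_\alpha.
\end{align}
As $k$ varies, these are $2m-1$ rows of a Vandermonde system with $2m$ distinct nodes, and different pairs $\{\alpha,\beta\}$ involve different unknowns.
So this linear map is onto the tuples with zero diagonals.
Take $\bq_l=\sqrt{u_l}(1,\dots,1)^T$, which makes the diagonals of $F$ vanish, and choose $\bp$ to cancel the off-diagonal entries.
The entries $(F_k)_{\alpha\alpha}$ depend only on the unknowns $(\bq_l)_\alpha$, and their Jacobian $(2\sqrt{u_l}\,y_l^k)_{k,l}$ is invertible.
Hence $F=0$ has a regular solution at $\eta=0$.

By openness and compactness, there is a single $\eta>0$ for which $F=0$ has a regular solution for every configuration in the set.
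Fix this $\eta$.
The attached vectors are affine functions of $(\bp,\bq)$, so they form a regular solution of \eqref{eq:carry} for the moments $\mu+\eta\nu$.
The lists for which this system has a regular solution form an open set, which contains the compact set of lists of our configurations.
This gives $\delta$.
\end{proof}

\begin{theorem}\label{thm:construction}
For every $\epsilon>0$, there are $R'$ and $m_0$ such that the following holds for all fixed $m\ge m_0$ and $t\ge1$.
For all large $n$, there is a $(2m-2)$-balanced code of dimension
\begin{align}
\frac{(1-o(1))\,2^n}{(1+2\epsilon)(t+1)m}\qquad(n\to\infty),
\end{align}
which is supported on strings with position in $[-R',R']$ and weight divisible by $t+1$.
\end{theorem}
\begin{proof}
Take $R$, $m_0$ and the quadrature rules from Lemma~\ref{lem:quadrature}, and put $r=2m-2$ and $R'=R+2$.
Choose $r+1$ distinct points in $(R+1,R+2)$, and let $\nu_k$ be the sum of their $k$th powers.
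The inverse of a Vandermonde matrix is continuous in the nodes.
So there are disjoint closed intervals $J_0,\dots,J_r\subset(R+1,R+2)$ of positive length such that, for all $y_l\in J_l$, the solution of $\sum_lu_ly_l^k=\nu_k$ is positive and continuous in $(y_l)$.
Choose $b\ge2$ with $1/b<\min_l\Phi(J_l)$.

For $\tau\in[0,1]$ and $y_l\in J_l$, the choices
\begin{align}
x_{\alpha j}=x_j\left(\frac{\alpha-1+\tau}b\right),\qquad\omega_{\alpha j}=\omega_j\left(\frac{\alpha-1+\tau}b\right)
\end{align}
give a compact set of configurations.
Let $\eta$ and $\delta$ be given by Lemma~\ref{lem:stable}, and partition $[-R,R]$ into finitely many intervals of positive length at most $\delta$.
None of these choices depends on $n$.

Now let
\begin{align}
Z=\left\lfloor\frac{2^n}{(1+2\epsilon)(t+1)mb}\right\rfloor,
\end{align}
and use the $Z$ values $\tau=0,1/Z,\dots,(Z-1)/Z$.
The arguments of each $x_j$ then run over a uniform grid of $bZ$ points in $[0,1]$.
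Since the $x_j$ are monotone, Lemma~\ref{lem:quadrature} shows that an interval $J$ of the partition contains at most
\begin{align}
(1+\epsilon)\Phi(J)mbZ+m\le\frac{1+\epsilon}{1+2\epsilon}\cdot\frac{\Phi(J)2^n}{t+1}+m
\end{align}
of the nodes.
By \eqref{eq:clt}, for large $n$ we can assign to each node its own string, with weight divisible by $t+1$ and with position in the same interval.
Since $Z\le2^n/((t+1)b)$, we can also assign to each value of $\tau$ its own such string with position in $J_l$, for every $l$.
We take these positions as the $y_l$.

We now have $Z$ disjoint sets of strings.
By Lemma~\ref{lem:stable}, the positions in each set carry the same moments $\mu+\eta\nu$ in dimension $b$.
The direct sum of the corresponding codes is $r$-balanced and has dimension $bZ$.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{The optimal redundancy}

\begin{theorem}\label{thm:main}
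For every $t\ge1$ and $0<c<\infty$,
\begin{align}
\frac1{(t+1)(t+2)}\le\underline\rho(t,c)\le\overline\rho(t,c)\le\frac1{(t+1)(\lfloor t/2\rfloor+1)}.\label{eq:main}
\end{align}
The upper bound is asymptotically attained: as $t\to\infty$, both $\underline\rho(t,c)$ and $\overline\rho(t,c)$ equal $(2+o(1))/t^2$, uniformly in $c\in(0,\infty)$.
For unrestricted $c$,
\begin{align}
\frac{4-o(1)}{t^2}\le\underline\rho(t,\infty)\le\overline\rho(t,\infty)\le\frac8{(t+1)(t+3)}.\label{eq:main-infty}
\end{align}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:tverberg} and Theorem~\ref{thm:fixed} give \eqref{eq:main}.
Fix $\epsilon>0$.
For large $t$, apply Theorem~\ref{thm:construction} with $m=\lceil(t+3)/2\rceil$.
The resulting codes are $(t+1)$-balanced, so by Lemma~\ref{lem:balanced} they are $(t,c)$-AD codes for any given $c>0$ once $n$ is large.
Hence $\underline\rho(t,c)\ge1/((1+2\epsilon)(t+1)m)$.
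Since $\epsilon$ is arbitrary, $\underline\rho(t,c)\ge(2-o(1))/t^2$.

With $m=\lceil t/4\rceil+1$, the codes are $\lfloor t/2\rfloor$-balanced, and the same argument gives the lower bound in \eqref{eq:main-infty}.
The upper bound follows from Theorem~\ref{thm:finite} and Lemma~\ref{lem:layers}, because $\midbinom=o(2^n)$.
\end{proof}

For large $t$, the value of a fixed $c>0$ thus has asymptotically no effect on the redundancy, while allowing $c$ to grow with $n$ saves asymptotically between one and two qubits.

\subsection{A quantum Sperner theorem}

We next allow $t$ to depend on $n$.

\begin{theorem}\label{thm:sperner}
For all $n,t\ge1$,
\begin{align}
\frac12\le\frac{M(n,t,\infty)}{2^n\max\{t^{-2},n^{-1/2}\}}\le21.\label{eq:order}
\end{align}
Moreover, the following statements hold for all sufficiently large $n$.
\begin{enumerate}
\item If $t\ge4n^{1/4}$, then $M(n,t,c)=\midbinom$ for every $c\in[0,\infty]$, and the only $(t,c)$-AD codes of this dimension are $V_{\lfloor n/2\rfloor}$ and $V_{\lceil n/2\rceil}$.
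\item If $t\le\frac32n^{1/4}$, then $M(n,t,\infty)>\midbinom$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the standard estimates $2^n/(2\sqrt n)\le\midbinom\le2^n/\sqrt n$ and $\midbinom\sim\sqrt{2/\pi}\,2^n/\sqrt n$.
By Lemma~\ref{lem:detect}, a $(t,\infty)$-AD code is also a $(t',\infty)$-AD code for $t'\le t$.

The lower bound in \eqref{eq:order} follows from Example~\ref{ex:layer} and Proposition~\ref{prop:tverberg}, since $(t+1)(\lfloor t/2\rfloor+1)\le2t^2$.
The upper bound is trivial for $n<4$.
For $n\ge4$, apply Theorem~\ref{thm:finite} with $t'=\min\{t,\lfloor\sqrt n\rfloor\}$.
Then $p\le9n/16$, so $t'/\sqrt{n-p}\le4/\sqrt7$.
The right side of \eqref{eq:finite} is therefore at most $21\cdot2^n/(t'+1)^2\le21\cdot2^n\max\{t^{-2},n^{-1}\}$.
In the other case of Theorem~\ref{thm:finite}, we have $M\le2^n/\sqrt n$.

For the first statement, apply Theorem~\ref{thm:finite} with $t'=\lceil4n^{1/4}\rceil$.
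The right side of \eqref{eq:finite} is $(\frac12+o(1))2^n/\sqrt n$, and $\frac12<\sqrt{2/\pi}$.
So for large $n$, Lemma~\ref{lem:layers} applies to every $(t,c)$-AD code of dimension at least $\midbinom$.
The middle layers attain this dimension by Example~\ref{ex:layer}.

For the second statement, Proposition~\ref{prop:tverberg} gives $M(n,t,\infty)\ge(\frac89-o(1))2^n/\sqrt n$, and $\frac89>\sqrt{2/\pi}$.
\end{proof}

Classically, Borden's codes are strictly larger than the middle layer for every $t<\lfloor n/2\rfloor$.
For quantum codes with unrestricted $c$, the transition occurs at $t$ of order $n^{1/4}$.

\subsection{Stabilizer codes}

For fixed $t\ge2$, stabilizer codes cannot have bounded redundancy.

\begin{proposition}
If an $n$-qubit stabilizer code of dimension $2^{n-r}$ is a $(t,\infty)$-AD code, then $2^r\ge\binom{n-r}{\lfloor t/2\rfloor}$.
In particular, $r\ge\lfloor t/2\rfloor\log_2n-O(1)$ for fixed $t$.
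\end{proposition}
\begin{proof}
The stabilizer is a binary vector space of dimension $r$.
So there is a set of $r$ qubits on which every non-identity stabilizer acts nontrivially. Let $L$ be its complement.
Then $\tr(EP)=0$ for every non-identity Pauli operator $E$ supported in $L$.

Let $S\subseteq L$ with $1\le|S|\le t$, and let $X_S$ be the product of the Pauli $X$ operators on $S$.
We have $\lambda(\sigma_S)=0$, so $P\sigma_SP=0$ by Lemma~\ref{lem:detect}.
If $X_S$ commuted with the stabilizer, we would get
\begin{align}
0=\tr(X_SP\sigma_SP)=\tr\Big(P\prod_{j\in S}\ket1\bra1_j\Big)=2^{-|S|}M,
\end{align}
which is false.
Hence $X_S$ has a nonzero syndrome.
The operators $X_S$ with $S\subseteq L$ and $|S|=\lfloor t/2\rfloor$ therefore have distinct syndromes, and there are only $2^r$ syndromes.
\end{proof}

\section{Discussions}\label{sec:discussions}

We have shown that for fixed $c>0$, the optimal redundancy of $(t,c)$-AD codes is $2\log_2t-1+o(1)$ qubits, where first $n\to\infty$ and then $t\to\infty$.
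In both the upper bound and the construction, the loss in dimension splits into two factors.
A factor $t+1$ accounts for the damping events, as in Borden's theorem.
A further factor of about $t/2$ accounts for the distortion of superpositions when no damping occurs, and has no classical counterpart.

Several points remain open.
For unrestricted $c$, \eqref{eq:main-infty} leaves the leading constant between $4$ and $8$, and Theorem~\ref{thm:sperner} locates the transition only up to a constant factor.
We have not shown that $\underline\rho(t,c)=\overline\rho(t,c)$ for each fixed $t$.
Our constructions are existence proofs, and it would be useful to have codes of bounded redundancy with efficient encoders and efficient tests for the code projector.

\end{document}
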